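# A Short Proof of Replay Attack Detection by a Linear Dynamic Detector

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear Gaussian system with a Kalman filter, an LQG controller and a chi-square detector is considered under replay attack. Khazraei, Kebriaei and Rajaei Salmasi add the output of a stable filter of the residual to the control input. Their main theorem says that the alarm probability tends to one if an associated matrix has an eigenvalue $\lambda$ with $|\lambda|>1$. We prove it from a single eigenvector identity, under their assumptions of a stable added filter and positive definite measurement noise covariance. The proof needs no modal expansion and no covariance calculation. It shows that the probability of no alarm at step $t$ of the replay is $O(|\lambda|^{-t})$, uniformly in the recording length and the initial condition. For a controllable and observable plant, we also construct a detector with such an eigenvalue, without the original rank hypothesis. For a loop in steady state, we give an explicit constant.

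## I. Introduction

A cyber-physical system whose measurements travel over a network is exposed to replay attack, in which old measurements are sent to the controller while the plant is being disturbed. For LQG control this attack was analyzed in [2], [3]. It was shown there that a chi-square detector can miss the attack, and a random watermark was added to the input as a remedy. Stationary watermarks were designed in [4], and randomly delayed feedback was used in [5].

Another remedy is to make the controller unstable when it is cut off from the plant. The case of an LQG controller that already has this property is treated in [3]. An auxiliary filter that creates the property was proposed in [6] in continuous time and in [1] in discrete time. Among later works, [7] recalls the unstable LQG case with a brief justification, and [8] discusses a nonlinear version in which divergence of the estimator is a hypothesis.

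The main result of [1], its Theorem 1, states that the attack is detected whenever an *attack detection matrix* $\Delta$ has an eigenvalue outside the unit circle. The only earlier proof we know is the one given there. It expands the test statistic, decomposes the error trajectory into modes, and shows by contradiction that an unstable eigenvector has a nonzero upper block. Repeated eigenvalues are discussed separately. Three further points are needed and are not proved there:

- the noise excites the unstable mode;
- the mode survives multiplication by the output matrix;
- cancellation among modes does not spoil the limit along a subsequence of times.

In this paper we follow one trajectory instead of decomposing all of them. Finitely many measurement noise samples can steer the controller exactly onto an unstable eigenvector. The residual is therefore exponentially sensitive to one noise coordinate, which must fall in an exponentially short interval for the alarm to stay silent. The contributions are as follows.

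1. We prove the detection theorem under the assumptions of [1], including the three points above, and obtain an exponential rate (Theorem 1). The tools are the Cayley–Hamilton theorem and the boundedness of the Gaussian density.
2. We prove the companion existence theorem of [1] by writing down the eigenvector (Theorem 2). The plant is controllable and observable, as in [1], but the full rank hypothesis is dropped.
3. When the loop is in steady state before the attack, we give a bound that involves only $|\lambda|$, the threshold and the time (Proposition 1). This supplement is not used in the two theorems.

The ingredients are classical. Comparing the attacked controller with its delayed copy comes from [2] and is also the first step in [1]. An observer-based controller with a stable filter of the residual is the state space form of the Youla parameterization [9]. Our eigenvector identity is the one behind the Popov–Belevitch–Hautus argument that output injection preserves detectability [10]. What we add is its use in constructing a noise trajectory that settles the probabilistic statement.

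## II. PRELIMINARIES

### A. System Model

The plant is

$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t)+v(t), \tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$. The noises $w$ and $v$ are independent, zero mean, white and Gaussian, with covariances $Q\succeq0$ and $R\succ0$. (Positive definiteness of $R$ is stated in [1] in the proof of its Proposition 3.) The initial state of the plant and controller is independent of the subsequent noise and is otherwise arbitrary.

### B. Controller Structure

The pair $(A,B)$ is controllable and $(A,C)$ is observable. The estimator and its residual $r$ are

$$
\begin{aligned}
r(t)&=y(t)-C\hat x(t|t-1),\\
\hat x(t)&=\hat x(t|t-1)+Lr(t),\\
\hat x(t+1|t)&=A\hat x(t)+Bu(t).
\end{aligned}\tag{2}
$$

Here $L=\Sigma_eC^TH^{-1}$ and $H=C\Sigma_eC^T+R$, where $\Sigma_e\succeq0$ is the stabilizing solution of the filter Riccati equation. The LQR gain is denoted by $K$. The matrix $A+BK$ is Schur, meaning that all its eigenvalues have modulus less than one.

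## III. PROBLEM FORMULATION

### A. Attack Model

The attacker stores $y(-\tau),\dots,y(-1)$ and then feeds the controller

$$y^a(t)=y(t-\tau),\qquad 0\le t<\tau. \tag{3}$$

The superscript $a$ marks signals during the replay. The attacker may also act on the plant from time zero on. This does not affect the controller, which then receives only stored data.

An alarm is raised at time $t$ when

$$g(t)=r^T(t)H^{-1}r(t)$$

exceeds a threshold $\eta>0$. An attack is declared when a window of $\mathscr T$ samples contains a prescribed number $\beta\le\mathscr T$ of alarms.

**Remark 1.** In Theorem 1 of [1], detection means that $\Pr(g^a(t)>\eta)\to1$ as $t\to\infty$. The replay lasts $\tau$ steps, so $\tau$ must exceed $t$ in this limit. Our bound holds for all $\tau>t$ at once.

## IV. ATTACK DETECTOR SIGNAL DYNAMICS

The detector of [1] is

$$
\zeta(t+1)=\tilde A\zeta(t)+\tilde M\big(y(t)-C\hat x(t)\big),\qquad
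u(t)=K\hat x(t)+\tilde K\zeta(t), \tag{4}
$$

with design matrices $\tilde A\in\mathbb R^{n\times n}$, $\tilde M\in\mathbb R^{n\times p}$ and $\tilde K\in\mathbb R^{m\times n}$. As in [1], $\tilde A$ is required to be Schur.

Let $z(t)\in\mathbb R^{2n}$ stack $\hat x(t|t-1)$ and $\zeta(t)$. Since $y-C\hat x=(I-CL)r$, equations (2) and (4) read

$$z(t+1)=Fz(t)+Gr(t),\qquad r(t)=y(t)-Dz(t), \tag{5}$$

where

$$
F=\begin{bmatrix}A+BK&B\tilde K\\0&\tilde A\end{bmatrix},\qquad
G=\begin{bmatrix}(A+BK)L\\ \tilde M(I-CL)\end{bmatrix},\qquad
D=\begin{bmatrix}C&0\end{bmatrix}.
$$

The matrix $F$ is Schur because both of its diagonal blocks are. With $\Gamma=(A+BK)(I-LC)$, the attack detection matrix of [1] is

$$
\Delta=\begin{bmatrix}\Gamma&B\tilde K\\-\tilde MC(I-LC)&\tilde A\end{bmatrix}=F-GD. \tag{6}
$$

### A. Detection of the replay attack

By (5), $z(t+1)=\Delta z(t)+Gy(t)$. This recursion receives the same inputs during recording and replay, so $z^a(t)-z(t-\tau)=\Delta^t\big(z(0)-z(-\tau)\big)$. Hence

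$$r^a(t)=r(t-\tau)-D\Delta^t\big(z(0)-z(-\tau)\big),\qquad 0\le t<\tau. \tag{7}$$

**Theorem 1.** *Consider (1)–(4), with $R\succ0$ and with $A+BK$ and $\tilde A$ Schur. If $\Delta$ has an eigenvalue $\lambda$ with $|\lambda|>1$, then*

$$\Pr\big(g^a(t)\le\eta\big)\le c\,|\lambda|^{-t},\qquad 0\le t<\tau,$$

*where $c$ does not depend on $t$, $\tau$ or the initial condition. In particular, the attack is detected in the sense of Remark 1.*

*Proof.* Let $\Delta q=\lambda q$ with $0\ne q\in\mathbb C^{2n}$. Since $\Delta=F-GD$ and $F$ is Schur,

$$q=(F-\lambda I)^{-1}GDq=\sum_{k=1}^{2n}F^{k-1}G\,(a_kDq) \tag{8}$$

for some scalars $a_k$, by the Cayley–Hamilton theorem. In particular $Dq\neq0$. Put $a_k=0$ for $k>2n$.

Finitely many values of $t$ can be absorbed into $c$, so assume $\tau>t\ge2n$. Stack $R^{-1/2}v(-2n),\dots,R^{-1/2}v(-1)$ into a standard Gaussian vector $\nu$. By linearity,

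$$H^{-1/2}r^a(t)=N\nu+b,$$

where $N=N(t,\tau)$ is a deterministic matrix. The vector $b$ collects the contributions of the state at time $-\tau$ and of the other noise samples, so it is independent of $\nu$.

To test $N$ on one complex vector, set that state and those other samples to zero. Then $r(s)$ equals $v(s)$ plus a linear function of earlier samples. We can therefore choose $v(-2n),\dots,v(-1)$ successively so that $r(-k)=a_kDq$ for $1\le k\le\tau$. The corresponding vector $\nu_0$ does not depend on $t$ or $\tau$. On this trajectory $z(-\tau)=0$, and $z(0)=q$ by (5) and (8). Thus (7) gives

$$N\nu_0=(a_{\tau-t}-\lambda^t)\,H^{-1/2}Dq. \tag{9}$$

As soon as $|\lambda|^t\ge2\max_k|a_k|$, (9) and the triangle inequality show that some column of $N$, say the $j$th, has Euclidean norm at least $\kappa|\lambda|^t$, where

$$\kappa=\frac{\|H^{-1/2}Dq\|}{2\|\nu_0\|_1}>0 .$$

Return to the random system, and condition on $b$ and on all entries of $\nu$ except the $j$th. The event $g^a(t)=\|N\nu+b\|^2\le\eta$ confines that entry to an interval of length at most $2\sqrt\eta/(\kappa|\lambda|^t)$. Its density is less than $1/2$, so the event has probability at most $\sqrt\eta/(\kappa|\lambda|^t)$. ∎

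**Remark 2.** Identity (8) shows both that the unstable mode can be excited and that it appears in the residual. No other mode of $\Delta$ occurs in (9), so the remaining eigenvalues and the Jordan structure play no role. Taking $\tilde A,\tilde M,\tilde K$ to be zero gives the same conclusion for the plain LQG controller when $\Gamma$ has an eigenvalue outside the unit circle.

**Remark 3.** By the union bound, every sample from time $t$ to the end of the replay raises an alarm with probability at least $1-c|\lambda|^{-t}/(1-|\lambda|^{-1})$. If $t+\mathscr T\le\tau$, then on this event the attack is declared by time $t+\mathscr T$, for every $\beta\le\mathscr T$.

The next theorem shows that the defender can always meet the eigenvalue condition. It contains Theorem 2 of [1], where $\Gamma$ is assumed to have full rank.

**Theorem 2.** *Let $(A,B)$ be controllable, $(A,C)$ observable and $R\succ0$, and fix any Schur matrix $\tilde A$. For all but finitely many real $\lambda>1$, there are real matrices $\tilde M$ and $\tilde K$ for which $\lambda$ is an eigenvalue of $\Delta$.*

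*Proof.* The pair $(A+BK,B)$ is controllable and $C\ne0$, so the matrices $C(A+BK)^kB$ do not all vanish. They are the coefficients of the expansion at infinity of the rational function

$$T(\lambda)=C(\lambda I-A-BK)^{-1}B.$$

After excluding finitely many $\lambda$, we may thus assume that $\lambda I-\Gamma$ and $\lambda I-A-BK$ are invertible, and that $T(\lambda)u_0\ne0$ for some $u_0\in\mathbb R^m$.

Put $q_1=(\lambda I-\Gamma)^{-1}Bu_0$. If $Cq_1=0$, then $\Gamma q_1=(A+BK)q_1$, which gives $Cq_1=T(\lambda)u_0\neq0$, a contradiction. Hence

$$d:=C(I-LC)q_1=RH^{-1}Cq_1\ne0 .$$

Take any unit vector $q_2\in\mathbb R^n$ and set

$$\tilde K=u_0q_2^T,\qquad \tilde M=(\tilde A-\lambda I)\,q_2d^T/\|d\|^2 .$$

Then $\Gamma q_1+B\tilde Kq_2=\lambda q_1$ and $-\tilde Md+\tilde Aq_2=\lambda q_2$. By (6), the vector stacking $q_1$ and $q_2$ is an eigenvector of $\Delta$ for $\lambda$. ∎

**Remark 4.** The argument in [1] makes $\det\Delta$ large, which is not always possible. Consider the controllable and observable plant

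$$A=\begin{bmatrix}0&1\\1/2&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad C=\begin{bmatrix}0&1\end{bmatrix}.$$

Here $\Gamma$ is invertible because $A$ is [1, Proposition 3]. Since $C$ is the first row of $A+BK$, we have $C(I-LC)\Gamma^{-1}B=C(A+BK)^{-1}B=0$. Therefore $\det\Delta=\det\Gamma\det\tilde A$ for every $\tilde M$ and $\tilde K$. Theorem 2 covers this plant as well.

### B. Detection rate in steady state

The constant in Theorem 1 depends on the system matrices. This dependence can be removed if the loop is in steady state before the attack. In that case the residuals $r(s)$, $s<0$, are independent $\mathcal N(0,H)$ vectors, by the innovation property of the Kalman filter [11], and

$$z(s)=\sum_{k\ge1}F^{k-1}Gr(s-k),\qquad s\le0. \tag{10}$$

**Proposition 1.** *Under the hypotheses of Theorem 1, suppose also that the loop is in steady state before time zero. Then*

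$$\Pr\big(g^a(t)\le\eta\big)\le\sqrt{\frac{2\eta}{\pi(|\lambda|^2-1)}}\;|\lambda|^{-t},\qquad 0\le t<\tau. \tag{11}$$

*If the recording is repeated periodically, (11) holds for all $t\ge0$ and every $\tau\ge1$.*

*Proof.* Scale the eigenvector $q$ so that $h=H^{-1/2}Dq$ has norm one, and define

$$Y=\sum_{s<0}\lambda^s\,h^TH^{-1/2}r(s).$$

Then $E|Y|^2=1/(|\lambda|^2-1)$, and $E[r(s)Y]=\lambda^sDq$ for $s<0$. By (10) and (8),

$$E[z(s)Y]=\lambda^s(\lambda I-F)^{-1}GDq=-\lambda^sq,\qquad s\le0.$$

Since $y=r+Dz$, every past measurement is uncorrelated with $Y$, and hence so is every replayed one. The recursion $z^a(t+1)=\Delta z^a(t)+Gy^a(t)$ now gives $E[z^a(t)Y]=-\lambda^tq$. Therefore $E[H^{-1/2}r^a(t)Y]=\lambda^th$.

Let $S$ be the covariance of the centered Gaussian vector $H^{-1/2}r^a(t)$. The Cauchy–Schwarz inequality gives $h^*Sh\ge(|\lambda|^2-1)|\lambda|^{2t}$. The component of this vector along a real unit eigenvector for the largest eigenvalue of $S$ thus has variance $\sigma^2\ge(|\lambda|^2-1)|\lambda|^{2t}$. If $g^a(t)\le\eta$, this component lies in $[-\sqrt\eta,\sqrt\eta]$. That has probability at most $2\sqrt\eta/(\sigma\sqrt{2\pi})$, which proves (11). ∎

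## V. NUMERICAL EXAMPLE

The DC motor example of [1] has one output and a false alarm rate of $0.01$, so $\eta\approx6.635$. The sampling time is $0.01$ s, the window holds 100 samples, and the replay lasts 15 s. The design constraints require $\tilde A$ to be Schur and the spectral radius of $\Delta$ to be at least $1.03$.

For any such design in steady state, (11) gives

$$\Pr\big(g^a(t)\le\eta\big)\le8.4\,(1.03)^{-t}.$$

This is below $0.01$ for $t\ge228$, and its sum over $t\ge348$ is also below $0.01$. With probability at least $0.99$, a full window of 100 alarms therefore occurs within the first 4.5 s of the replay. These figures are evaluations of the bound, not simulation results.
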